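\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Lin}{\Lambda_{\mathrm{in}}}
\newcommand{\ex}{\operatorname{ex}}

\begin{document}

\title{A Second Ring of Neurons in Large Optimal Encoders of a Circular Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract:} A network of $M$ neurons is considered, in which
an input drawn uniformly from the unit circle is reconstructed by averaging the
reference vectors of $n\geq2$ independent firing events. Luttrell minimised the
mean squared error of this network under the assumption that the reference
vectors form a regular polygon. Here no symmetry is assumed, and the problem is
analysed for large $M$. There is a sharp threshold at $n\sim\nu_cM^{3/2}$, where
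$\nu_c\approx5.94$ is given by an explicit integral. Below the threshold the
regular polygon is exactly optimal, and is the only optimum up to rotation.
Above it, every optimal network places of order $\sqrt M$ reference vectors at a
distance of order $1/\sqrt M$ from the data. For an interval of values of
$n/M^{3/2}$ just above $\nu_c$, almost all of these are shown to form an evenly
spaced second ring inside the circle. The first two terms of the minimum error
are obtained whenever $n/M^{3/2}$ has a positive or infinite limit, the second
by a variational formula.

\section{Introduction}

This paper asks whether the best encoder of a circle is as symmetric as it has
been assumed to be. The encoder is the 2-layer network of \cite{Torus}. An input
causes $n$ independent firing events among $M$ neurons, each event contributes
the reference vector of the neuron that fired, and the average of these vectors
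is the reconstruction. The firing probabilities and the reference vectors are
chosen to minimise the mean squared error.

All of the results in \cite{Torus} for a torus are built from the solution for a
circle, and that solution starts by placing the reference vectors at the
vertices of a regular polygon. Two regimes are then found, in which at most 2 or
at most 3 neurons respond to an input. For large $M$ the boundary between them
is $n\approx3M^2/\pi^2$.

When the assumption is removed, a large network changes its behaviour much
earlier, at $n\sim\nu_cM^{3/2}$. Up to this point the polygon is the exact global
optimum. Beyond it a second population of neurons appears, whose distance from
the data is much greater than the spacing of the polygon. When $n\to\infty$ and
then $M\to\infty$, the optimal network has only $\frac23$ of the error of the
polygon, although the second population is a vanishing fraction of the network.

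\subsection{Related Quantisers}

The closest earlier results are the following.

\begin{enumerate}
\item The stochastic vector quantiser of \cite{Torus,SVQ} supplies the objective
function, its stationarity conditions, and the stationary regular polygons.
These polygons are not compared there with other codebooks for the circle.

\item For $n=1$ the network is an ordinary vector quantiser, and the regular
polygon is optimal for the circle \cite[theorem 2.2.1]{RR}. Regular polygons are
also optimal for archetypal analysis of the disc \cite{Osting}. Concentric
shells have been found numerically in a different problem, the optimal random
quantisation of a solid ball \cite{PZ}.

\item For $n=\infty$ the mean reconstruction has to equal the input. This is the
dual quantiser of Pag\`es and Wilbertz \cite{PW1}. The constant in their sharp
rate \cite[theorem 2]{PW2} depends only on the absolutely continuous part of the
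input distribution, so for a circle it gives only a squared error $o(1/M)$.
Theorem \ref{Th:Error} below gives two terms of this error.

\item The same objective function is used to learn landmarks on a manifold in
$K$-Deep Simplex \cite{KDS}. For fixed landmarks, the optimal weights are
related to Delaunay triangulations in \cite{KDS,MMT}.
\end{enumerate}

Three familiar devices are used in the proofs. Lower bounds come from empty
circles, as in the theory of Delaunay triangulations. The cost of a cell is
compared with a tangent to a convex function of its size, in the manner of Fejes
T\'oth \cite{FT}. Errors near irregular parts of a configuration are charged to
defects, as in proofs of crystallisation \cite{Theil}.

\subsection{The Effect of Curvature}

The exponent $\frac32$ can be anticipated by a rough argument. Put $h=2\pi/M$,
and measure cost as $n$ times the squared error. The edges of the polygon miss
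the circle by about $h^2$, and this bias costs about $nh^4$ per unit length. A
neuron at a distance $d$ from the circle can cancel the bias by firing with
probability about $h^2/d$, which adds a variance of about $h^2d$. This is
worthwhile for $d\lesssim nh^2$, and it works along an arc of length about $d$,
so the saving is of order $n^2h^6$. Taking the neuron out of the polygon costs
about $h^3/3$. The two effects balance when $n$ is of order $h^{-3/2}$. Most of
the work below goes into proving that no other rearrangement does better.

\subsection{Structure of this Paper}

Section \ref{Sect:Framework} defines the objective function and a reduced
problem for the neurons that leave the circle. Section \ref{Sect:Rings}
describes the optimal networks, and section \ref{Sect:Asymptotic} gives their
error. The three theorems are proved in the appendices, where the main step is
the lower bound in appendix \ref{App:Lower}.

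\section{Theoretical Framework}\label{Sect:Framework}

\subsection{Objective Function}

The input $x=x(\theta)$ is the point of the unit circle at angle $\theta$, and a
codebook is a list $C=(c_1,\dots,c_M)$ of arbitrary reference vectors in the
plane. It is convenient to allow any real $n\geq2$, and to write
\begin{equation}
N=n-1,\qquad\lambda=\frac nN,\qquad\gamma=\frac{2n-1}{12n},\qquad
h=\frac{2\pi}M,\qquad t=\frac{Nh^{3/2}}8 .
\end{equation}
If neuron $y$ fires with probability $p_y$, the mean reconstruction is
$m=\sum_yp_yc_y$. Define
\begin{equation}\label{Eq:Objective}
g(\theta)=\min_p\Big(\sum_yp_y|x-c_y|^2+N|x-m|^2\Big),\qquad
E(C)=\int_0^{2\pi}g(\theta)\,d\theta .
\end{equation}
The bracket is $n$ times the mean squared error at $x$. After optimisation of
the firing probabilities, the objective function $D_1+D_2$ of \cite{Torus} is
$E(C)/(\pi n)$. For $n=\infty$ the last term in the bracket is replaced by the
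constraint $m=x$. Note that $E(C)$ is nondecreasing in $n$.

A codebook is \emph{optimal} if it minimises $E$. For finite $n$ one exists:
along a minimising sequence some vector stays bounded, and a vector at distance
$R\to\infty$ has probability $O(R^{-2})$, so it can be dropped at vanishing cost.

For any point $z$, expanding the squares shows that the bracket in equation
\ref{Eq:Objective} equals
\begin{equation}\label{Eq:Identity}
\sum_yp_y|z-c_y|^2-\lambda|x-z|^2+\frac1N|nx-Nm-z|^2 .
\end{equation}
Every choice of $z$ therefore gives a lower bound
\begin{equation}\label{Eq:Dual}
g(\theta)\geq\min_y|z-c_y|^2-\lambda|x-z|^2 .
\end{equation}

\subsection{Polygonal Encoding}

For a small angular spacing $\ell=2\alpha$, define $s\in(0,\frac\pi2)$, $r$ and
$j(\ell)$ by
\begin{equation}\label{Eq:Polygon}
s+\cot s=\frac{\lambda\alpha}{\sin^2\alpha},\qquad
r=\frac{\lambda\sin s}{\sin\alpha},\qquad
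j(\ell)=n\big(2\alpha-\lambda(s+\sin s\cos s)\big).
\end{equation}
Let $P$ be the regular $M$-gon centred on the origin whose radius is this $r$
for $\ell=h$. When $s\leq\alpha$ it is the solution with 2 overlapping posterior
probabilities in \cite[section 3.1]{Torus}, and $j(h)$ is the cost of one of its
edges.

\subsection{Satellite Encoding}\label{Sect:Satellite}

The \emph{height} of a reference vector $c$ is $H=|c|-1$. The vector is a
\emph{satellite} if $|H|>2h$, and a \emph{ring vector} otherwise. Satellites will
be described in units of $\sqrt h$, with the circle unrolled into a line.

A \emph{pattern} $S$ of period $L$ is a list of $K\geq0$ points $(\tau_k,d_k)$,
with positions $\tau_k\in\mathbb R/L\mathbb Z$ and depths $d_k\neq0$. A point is
\emph{inner} if $d_k>0$ and \emph{outer} if $d_k<0$. The pattern of a codebook
has $L=2\pi/\sqrt h$, and a point $(\phi,-H)/\sqrt h$ for each satellite with
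angle $\phi$ and height $H$. Define
\begin{equation}
a_k(\tau)=\frac{|\tau-\tau_k|^2+d_k^2}{2|d_k|},\qquad
a=\min_{d_k>0}a_k,\qquad b=\min_{d_k<0}a_k ,
\end{equation}
where distances are taken modulo the period, and an empty minimum is $\infty$.
Thus $a$ and $b$ are the radii of the largest empty discs that touch the line at
$\tau$ from its two sides.

Let $u\in[-1,1]$ denote position along an edge, and let $\av{\cdot}$ denote the
average over $u$. The bias along an edge has the shape $Z(u)=u^2-\frac13$, for
which $\av Z=0$ and $\av{Z^2}=\frac4{45}$. For $a,b,t\in(0,\infty]$ put
\begin{equation}
\Lambda(a,b)=\inf_Y\av{(Z-Y)^2},\qquad W_t(a,b)=\sup_Y\av{2YZ-Y^2/t},
\end{equation}
where $Y(u)$ ranges over bounded functions with $-b\leq Y\leq a$ and $\av Y=0$.
The reduced objective function and its infimum over all periods and patterns are
\begin{equation}\label{Eq:Reduced}
F_t(S)=\frac1L\Big(2K+\frac34\int_0^LW_t(a,b)\,d\tau\Big),\qquad
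\Psi(t)=\inf_{L,S}F_t(S).
\end{equation}
For finite $t$, completing the square gives
$W_t(a,b)=t\big(\frac4{45}-\Lambda(a/t,b/t)\big)$, so
\begin{equation}\label{Eq:Reduced2}
F_t(S)=\frac t{15}+\frac1L\Big(2K-\frac{3t}4\int_0^L\Lambda(a/t,b/t)\,d\tau\Big).
\end{equation}

\section{One Ring Versus Two Rings}\label{Sect:Rings}

\subsection{Threshold}

Define the constants
\begin{align}
\Gamma&=\frac{32}9\max_{0<w<1}w^{3/2}\int_w^1q^2(1-q)^2(1+2q)\sqrt{q^3-w^3}\,dq,
\label{Eq:Gamma}\\
t_c&=\sqrt{\frac8{3\Gamma}},\qquad\nu_c=\frac8{\sqrt{3\pi^3\Gamma}} .\nonumber
\end{align}
Then $n/M^{3/2}\to\nu_c$ is equivalent to $t\to t_c$. Numerical integration
gives $\Gamma\approx0.0195$, $t_c\approx11.7$ and $\nu_c\approx5.94$. These
decimal values are not used in the proofs; the bound $t_c<13$ is proved in
appendix \ref{App:Single}.

\begin{theorem}\label{Th:Threshold}
For each $\eta>0$ there are constants $M_0$ and $A$ such that the following hold
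for all $M\geq M_0$.
\begin{enumerate}
\item[(a)] If $2\leq n\leq(\nu_c-\eta)M^{3/2}$, then $P$ is the unique optimal
codebook, up to rotation and relabelling.
\item[(b)] If $(\nu_c+\eta)M^{3/2}\leq n<\infty$, then every optimal codebook has
at most $A\sqrt M$ satellites, and at least $\sqrt M/A$ of them lie at a distance
between $1/(A\sqrt M)$ and $A/\sqrt M$ from the unit circle. In particular, its
reference vectors do not all have the same length.
\end{enumerate}
\end{theorem}

\subsection{Second Ring}

Just above the threshold the satellites can be located. Write
$\Lin(a)=\Lambda(a,\infty)$, which is given explicitly in equation \ref{Eq:Lin},
and define
\begin{equation}\label{Eq:G}
G_\sigma(d)=\int_{-\infty}^\infty
\Big(\Lin\Big(\frac{\tau^2+d^2}{2d}\Big)-\sigma\Big)_+d\tau .
\end{equation}
For finite $t_0>t_c$, let $\sigma>0$ solve $\max_{d>0}G_\sigma(d)=8/(3t_0^2)$,
and let $d_*$ be the maximiser. Both are unique (see appendix
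\ref{App:Single}). Let $L_*$ be the length of the interval on which the
integrand of $G_\sigma(d_*)$ is positive.

\begin{theorem}\label{Th:Ring}
Let $M\to\infty$ and $t\to t_0$, where $t_c<t_0\leq14$. Then an optimal codebook
has $(1+o(1))\,2\pi/(t_0L_*\sqrt h)$ satellites. After $o(\sqrt M)$ of them are
discarded, the rest have length $1-(t_0d_*+o(1))\sqrt h$, and all but
$o(\sqrt M)$ of the angles between consecutive ones are
$(t_0L_*+o(1))\sqrt h$. Moreover $\Psi(t_0)=t_0(\frac1{15}-\frac34\sigma)$.
\end{theorem}

This range includes every limit $n/M^{3/2}\to\nu$ with $\nu_c<\nu\leq7.1$.

\subsection{Three Overlapping Posterior Probabilities}

The theorems concern large networks, but one part of the picture is easy to
obtain for small ones too. The solutions of \cite[section 3.2]{Torus} in which 3
posterior probabilities overlap have
$r=\lambda\cos(\frac{2\pi}M-s)/\cos\frac\pi M$ with
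$\frac\pi M<s\leq\frac{2\pi}M$, so they all have $r>\lambda$.

\begin{proposition}
For $M\geq4$ and finite $n\geq2$, a regular $M$-gon centred on the origin with
radius $r>\lambda$ is not a local minimum of $E$.
\end{proposition}

\begin{proof}
Holding an optimal $p(\theta)$ fixed gives a smooth upper bound for $E$ that is
exact at the polygon. At a local minimum its gradient must vanish, so
$\int p_y(c_y-z)\,d\theta=0$ for every $y$ and every optimal $p$, where
$z=nx-Nm$.

Equation \ref{Eq:Identity} with $z=0$ shows that $p$ is optimal exactly when $m$
is the point of the filled polygon nearest to $\lambda x$. Since $r>\lambda$,
there is a closed arc $I$ on which $\lambda x$ is interior to the polygon. There
$nx-Nm=0$, and an optimal $p$ may be chosen with all entries bounded away from
zero. Since $M\geq4$, there is $w\neq0$ with $\sum w_y=0$ and $\sum w_yc_y=0$.
Adding a small multiple $\eta w$ to $p$ on $I$ preserves optimality, and changes
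$\int p_y(c_y-z)\,d\theta$ by $\eta|I|w_yc_y$. These integrals cannot all vanish
for both choices of $p$.
\end{proof}

\section{Asymptotic Error}\label{Sect:Asymptotic}

\begin{theorem}\label{Th:Error}
Let $M\to\infty$ and $t\to t_0\in(0,\infty]$, where $n=\infty$ is allowed. Then
\begin{equation}
\inf_CE(C)=\frac{\pi h^2}3\Big(1+\big(\Psi(t_0)+o(1)\big)\sqrt h\Big).
\end{equation}
The function $\Psi$ is nondecreasing. It equals $t/15$ for $t\leq t_c$, is
smaller than $t/15$ for $t>t_c$, and satisfies
\begin{equation}\label{Eq:PsiBounds}
(3/4)^{1/4}\leq\Psi(\infty)=\lim_{t\to\infty}\Psi(t)\leq(4/3)^{1/4}.
\end{equation}
\end{theorem}

Thus for $n/M^{3/2}\to\infty$ the minimum of $D_1+D_2$ is
\begin{equation}
\frac{4\pi^2}{3nM^2}\Big(1+\frac{\sqrt{2\pi}\,\Psi(\infty)+o(1)}{\sqrt M}\Big),
\qquad2.33<\sqrt{2\pi}\,\Psi(\infty)<2.70 .
\end{equation}
The large-$n$ value for the polygon is $\frac2n\tan^2\frac\pi M$
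\cite[section 6]{Torus}, which is larger by a factor that tends to $\frac32$.

The joint encoder of a 2-torus in \cite{Torus} is a product of two circle
encoders with $\sqrt M$ neurons each, and its objective function is the sum of
theirs. Within this class of product encoders the theorems apply with $M$
replaced by $\sqrt M$, so the threshold is $n\sim\nu_cM^{3/4}$. Nothing is
claimed here about unrestricted encoders of the torus.

\section{Conclusions}

For a large network the regular polygon is the right encoder of a circle until
the number of firing events reaches about $\nu_cM^{3/2}$. After that the optimal
network has two length scales. Most of its neurons stay close to the circle, and
of order $\sqrt M$ others correct the bias that is caused by curvature.

Two questions are left open. The reduced problem has been solved explicitly only
for $t\leq14$. A single inner ring gives the upper bound in equation
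\ref{Eq:PsiBounds} and may well be optimal for all $t>t_c$, but this has not
been proved. Also, no value of $M_0$ has been obtained. The threshold
$\nu_cM^{3/2}$ falls below $3M^2/\pi^2$ only when $M$ exceeds about 380, so it
should not be used for small networks.

\appendix

\section{Reduced Objective Function}

\subsection{Single Satellites}\label{App:Single}

Let $Y_\mu$ be $Z+\mu$ clipped to $[-b,a]$. As $\mu$ runs from $-\frac23$ to
$\frac13$, the average $\av{Y_\mu}$ increases strictly from a negative to a
positive value. It therefore has a unique zero, which depends continuously on
$(a,b)$. For any admissible $Y$ and any real $\mu$,
\[
\av{(Z-Y)^2}=\av{(Z+\mu-Y)^2}-\mu^2\geq\varphi_a(\mu)+\chi_b(\mu)-\mu^2,
\]
where $\varphi_a(\mu)=\av{(Z+\mu-a)_+^2}$ and $\chi_b(\mu)=\av{(-Z-\mu-b)_+^2}$.
Equality holds for $Y=Y_\mu$ at the zero just found. This $Y$ attains $\Lambda$,
is even, and has $|Y|\leq1$. Also
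$\Lambda(a,b)=\max_\mu(\varphi_a+\chi_b-\mu^2)$.

If the maximising $\mu$ is nonnegative then
$\chi_b(\mu)\leq\chi_b(0)\leq\Lambda(\infty,b)$, and otherwise
$\varphi_a(\mu)\leq\varphi_a(0)\leq\Lambda(a,\infty)$. In either case
\begin{equation}\label{Eq:Subadditive}
\Lambda(a,b)\leq\Lambda(a,\infty)+\Lambda(\infty,b).
\end{equation}
The minimisers for the two terms on the right are $a-(q^2-u^2)_+$ and
$-b+(u^2-q^2)_+$, where $q\in[0,1]$ is fixed by $\av Y=0$. Integration gives
\begin{align}
\Lin(a)&=\tfrac4{45}(1-5q^3+9q^5-5q^6),&a&=\tfrac23q^3,\label{Eq:Lin}\\
\Lambda(\infty,b)&=\tfrac8{15}q^5-\tfrac49q^6,&b&=\tfrac13-q^2+\tfrac23q^3.
\nonumber
\end{align}
These functions vanish for $a\geq\frac23$ and $b\geq\frac13$ respectively. Also
$-\Lin'(a)=\frac23(1-q)^2(1+2q)$, so $\Lin$ is decreasing and convex.

The set where $(\tau^2+d^2)/2d<a$ has length $2\sqrt{(2ad-d^2)_+}$. Integrate
this against $-\Lin'(a)$, put $d=\frac43w^3$, and let $q_\sigma$ be the value of
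$q$ at which $\Lin=\sigma$, to obtain
\begin{equation}
G_\sigma(d)=\frac{32}9w^{3/2}\int_w^{q_\sigma}q^2(1-q)^2(1+2q)\sqrt{q^3-w^3}\,dq
\end{equation}
for $w<q_\sigma$, and $G_\sigma(d)=0$ otherwise. Hence $\max G_0=\Gamma$, and
$\max G_\sigma$ decreases continuously and strictly to $0$ as $\sigma$ increases
to $\frac4{45}$.

The maximiser is unique. The integrand is jointly log-concave in
$(\log w,\log q)$, because $\log(e^y-1)$ is concave in $y$, and because the second
derivative of $\log((1-q)^2(1+2q))$ with respect to $\log q$ is
$2q/(1+2q)^2-2q/(1-q)^2<0$. Marginals of log-concave functions are log-concave
\cite{Prekopa}, so the maximisers form an interval. Since $G_\sigma$ is analytic
and nonconstant for $0<w<q_\sigma$, this interval is a point.

For $R>0$ there is the elementary formula
\begin{equation}\label{Eq:Parabola}
\max_{d>0}\int\Big(R-\frac{\tau^2+d^2}{2d}\Big)_+d\tau
=\max_{0<d<2R}\tfrac23d^{1/2}(2R-d)^{3/2}=\tfrac{\sqrt3}2R^2 .
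\end{equation}
The tangent at $q=\frac12$ gives $\Lin(a)\geq\frac13(\frac{19}{80}-a)_+$, so
$\Gamma\geq\frac{\sqrt3}6(\frac{19}{80})^2>0.016$ and $t_c<13$. For an outer
point, $(\tau^2+d^2)/2|d|\geq|\tau|$ gives
\begin{equation}\label{Eq:Outer}
\int\Lambda\Big(\infty,\frac{\tau^2+d^2}{2|d|}\Big)d\tau
\leq2\int_0^{1/3}\Lambda(\infty,b)\,db=\frac{38}{2835}\equiv\Gamma'<0.0135 .
\end{equation}
By equation \ref{Eq:Subadditive}, $\Lambda(a/t,b/t)$ is at most the sum of the
values that it would have for each point of the pattern alone. Therefore
\begin{equation}\label{Eq:Gain}
\int_0^L\Lambda(a/t,b/t)\,d\tau\leq t\,\Gamma K,
\end{equation}
with equality for one inner point at the best depth in a long period. By
equation \ref{Eq:Reduced2}, $\Psi(t)=t/15$ for $t\leq t_c$, and $\Psi(t)<t/15$
for finite $t>t_c$.

\subsection{Dependence on $t$}\label{App:Limit}

Clearly $W_t$, $F_t$ and $\Psi$ are nondecreasing in $t$. For finite $t$ the
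maximiser in $W_t$ has $|Y|\leq t$, so $F_t(S)$ is continuous in $t$, uniformly
in $S$.

Repeating a pattern over several periods does not change $F_t$. Given $R>0$,
assume in this way that $L\geq2R$, and add $\lceil L/2R\rceil\leq L/R$ equally
spaced points at each of the depths $\pm R$. The new pattern has smaller $a$ and
$b$, both at most $R$, and for these $W_\infty\leq W_t+R^2/t$. Hence
$\Psi(\infty)\leq\Psi(t)+4/R+R^2/t$, which proves $\Psi(t)\to\Psi(\infty)$.

Since $\av{YZ}=\av{Yu^2}\leq a/3$, one has $W_\infty\leq\frac23a$. One inner
point per period at depth $L/\sqrt{12}$ therefore gives
$F_\infty\leq2/L+L/(4\sqrt3)$, whose minimum is $(4/3)^{1/4}$.

Conversely, $Y=\min(a,b)\operatorname{sgn}(|u|-\frac12)$ gives
$W_\infty\geq\frac12\min(a,b)$. Use $\min(a,b)\geq R-\sum_k(R-a_k)_+$ and
equation \ref{Eq:Parabola}, with $R^2=32/(3\sqrt3)$. The terms in $K$ cancel,
leaving $F_\infty\geq\frac38R=(3/4)^{1/4}$. All of the statements about $\Psi$ in
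theorem \ref{Th:Error} are now proved.

\section{One Edge of the Polygon}\label{App:Edge}

In this appendix and the next it is assumed that $n\geq2$ and $t\leq T$ for a
fixed $T$, and that $M$ is large. The symbols $O$ and $o$, and the positive
constants $\kappa$, depend only on $T$. Put
\[
\delta=Nh^2/8=t\sqrt h,\qquad\text{so that}\qquad\delta^2/N=th^{5/2}/8 .
\]

Let $\ell=2\alpha\leq2h$. Multiply the first of equations \ref{Eq:Polygon} by
$\alpha$, and apply the implicit function theorem at $\alpha=0$,
$s/\alpha=1/\lambda$. This shows that $s/\alpha$, $r$ and $j(\ell)/(n\ell)$ are
analytic in $\alpha^2$ near $0$, uniformly for $1\leq\lambda\leq2$, with
\begin{align*}
\lambda s/\alpha&=1+\alpha^2\big(\tfrac23\lambda^{-2}-\tfrac13\big)+O(\alpha^4),\\
r&=1+\alpha^2\big(\tfrac12\lambda^{-2}-\tfrac16\big)+O(\alpha^4).
\end{align*}
In particular $r<\lambda$, so $s<\alpha$. Substitution gives
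\begin{equation}\label{Eq:j}
j(\ell)=\gamma\ell^3+O(n\ell^5),\quad j'(\ell)=3\gamma\ell^2+O(n\ell^4),\quad
j''(\ell)=6\gamma\ell+O(n\ell^3)>0 .
\end{equation}

Use tangential and normal coordinates, marked $\parallel$ and $\perp$, in which
$x=(\sin\theta,\cos\theta)$ for $|\theta|\leq\alpha$. Put $u=\theta/\alpha$,
$e_\pm=(\pm\sin\alpha,\cos\alpha)$ and $c^*_\pm=re_\pm$. Let $g^*$, $p^*_\pm$ and
$m^*$ be the optimum in equation \ref{Eq:Objective} for these two vectors alone,
and put $z^*=nx-Nm^*$. By equation \ref{Eq:Identity} with $z=0$, $m^*$ is the
projection of $\lambda x$ onto the edge, so
\[
z^*=\big(N\operatorname{sgn}\theta\,(\lambda|\sin\theta|-r\sin\alpha)_+,\;
n\cos\theta-Nr\cos\alpha\big).
\]
The expansion of $r$ gives
\begin{equation}\label{Eq:zstar}
|z^{*\parallel}|\leq(1+o(1))\alpha,\qquad
z^{*\perp}=1-\tfrac18N\ell^2Z(u)+O(h^2).
\end{equation}
Only the vectors nearest to $z^*$ have $p^*_\pm>0$, so equation
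\ref{Eq:Identity} gives, for both signs,
\begin{equation}\label{Eq:Slack}
|z^*-c^*_\pm|^2-\lambda|x-z^*|^2\geq g^* .
\end{equation}
Direct integration and equation \ref{Eq:Polygon} give the stationarity condition
and the value found in \cite{Torus}, namely
\begin{equation}\label{Eq:Stationary}
\int_{-\alpha}^\alpha p^*_\pm(r-z^*\cdot e_\pm)\,d\theta
=n\big(\alpha r-\sin\alpha\,(\cos s+s\sin s)\big)=0
\end{equation}
and $\int g^*d\theta=j(\ell)$. Hence $E(P)\leq Mj(h)$. Finally, for $\ell=h$,
\begin{align*}
g^*&=r^2\sin^2\alpha-\lambda\sin^2\theta+(z^{*\parallel})^2/N
+n(\cos\theta-r\cos\alpha)^2\\
&=\alpha^2-\theta^2+\delta^2Z^2/N+O(h^2/n),
\end{align*}
so that
\begin{equation}\label{Eq:PolygonCost}
Mj(h)=\frac{\pi h^2}3\Big(1+\frac t{15}\sqrt h+O(1/n)\Big).
\end{equation}

\section{Lower Bound}\label{App:Lower}

\begin{lemma}\label{Lem:Lower}
Let $n\geq2$ and $t\leq T$. As $M\to\infty$, uniformly over all codebooks $C$,
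\begin{equation}\label{Eq:Lower}
E(C)\geq Mj(h)+h^3\Big((2\gamma-o(1))K-\frac t8\int_0^L\Lambda(a/t,b/t)\,d\tau\Big),
\end{equation}
where $K$, $L$, $a$ and $b$ refer to the pattern of $C$. If $K=0$ and $M$ is
large, then $E(C)>Mj(h)$ unless $C$ is a rotation of $P$.
\end{lemma}

The following scales are used in the proof:
\[
\epsilon=h^{1/40},\qquad R_0=\epsilon^8\sqrt h=h^{7/10},\qquad
R_1=\epsilon\sqrt h,\qquad H_*=\frac{\epsilon h^2}{h+\delta}.
\]
Since $\delta=O(\sqrt h)$ and $(h+\delta)^2\leq3Nh^2$, they satisfy
\begin{equation}\label{Eq:Scales}
\kappa\epsilon h^{3/2}\leq H_*\leq\epsilon h,\qquad
H_*\delta\leq\epsilon h^2,\qquad NH_*^2\geq\tfrac13\epsilon^2h^2 .
\end{equation}
A ring vector is \emph{high} if $|H|>H_*$.

Suppose that $K<M$; the case $K=M$ is dealt with below. The angles of the ring
vectors cut the circle into $M-K$ arcs, called \emph{cells}, some of which may
have zero length. A cell $I$ of length $\ell$ is \emph{regular} if
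$|\ell-h|\leq\epsilon h$, and its \emph{excess} is
\[
\ex(I)=\int_Ig\,d\theta-j(h)-j'(h)(\ell-h).
\]
The lengths add up to $Mh$, so
\begin{equation}\label{Eq:Sum}
E(C)=Mj(h)+K\big(hj'(h)-j(h)\big)+\sum_I\ex(I),
\end{equation}
where $hj'(h)-j(h)=(2\gamma+o(1))h^3$ by equation \ref{Eq:j}.

\subsection{Arbitrary Cells}

Consider an arc $|\theta|\leq\alpha\leq2h$ whose interior contains the angle of
no ring vector. Put
\[
\theta'=N\operatorname{sgn}\theta\,(\lambda|\theta|-\alpha)_+,\qquad
f(\theta)=(\alpha-|\theta'|)^2-\lambda(\theta-\theta')^2 .
\]
Then $|\theta'|\leq\alpha$. Also $f=\alpha^2-\lambda\theta^2$ for
$|\theta|\leq\alpha/\lambda$, and $f=n(\alpha-|\theta|)^2$ otherwise. Thus
$f\leq\alpha^2-\theta^2$ and $\int f\,d\theta=\gamma(2\alpha)^3$. The distance
from $z=x(\theta')$ to any ring vector is at least $\sin(\alpha-|\theta'|)$, and
its distance to any satellite exceeds $2h$. Equation \ref{Eq:Dual} gives
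\begin{equation}\label{Eq:Flat}
g(\theta)\geq f(\theta)-O(h^4).
\end{equation}
For a cell with $\ell\leq4h$ it follows from equation \ref{Eq:j} that
\begin{equation}\label{Eq:Crude}
\ex(I)\geq\gamma(\ell-h)^2(\ell+2h)-O(h^{7/2}).
\end{equation}
A longer cell can be cut into arcs with lengths between $2h$ and $4h$, which
gives $\int_Ig\geq(4\gamma-o(1))h^2\ell$ and $\ex(I)\geq(\gamma-o(1))h^2\ell$.
Every irregular cell therefore has excess at least $\kappa\epsilon^2h^3$.

If $K=M$, the same subdivision of the whole circle gives
$E(C)\geq(4\gamma-o(1))Mh^3$. The right hand side of equation \ref{Eq:Lower} is
at most $(3\gamma+o(1))Mh^3$, so this case is settled.

\subsection{High Ring Vectors}\label{App:Peaks}

Call a high ring vector $c_0$, with angle $\phi_0$ and height $H_0$, a
\emph{peak} if every ring vector $(\phi,H)$ satisfies
\begin{equation}\label{Eq:Peak}
|H|\leq|H_0|\big(2+|\phi-\phi_0|^2/h^2\big).
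\end{equation}
If a high vector is not a peak, move to a vector that violates this inequality.
The move at least doubles $|H|$, and it changes the angle by at most
$h\sqrt{2h/H_*}=O(h^{3/4}\epsilon^{-1/2})$. The process stops after
$O(\log(1/h))$ moves. Hence every high vector is within $o(R_0)$ of a peak.

Suppose that both cells next to a peak $c_0$ are regular, and that no satellite
is within $R_1$ of it. It will be shown that
\begin{equation}\label{Eq:PeakCost}
g(\theta)>\epsilon^3h^2\qquad\text{for }0\leq\theta-\phi_0\leq\epsilon^4h .
\end{equation}
If this fails at some $\theta$, the optimal $p$ there has
$\sum p_y|c_y-x|^2\leq\epsilon^3h^2$. Every vector other than $c_0$ is at least
$h/2$ from $x$, so $c_0$ has probability $1-O(\epsilon^3)$. For any vector $c$,
\[
x\cdot(c-x)=H+\tfrac12\big(H^2-|c-x|^2\big)=H+O(|c-x|^2).
\]
For ring vectors other than $c_0$, equation \ref{Eq:Peak} gives
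$|H|=O(|H_0|\,|c-x|^2/h^2)$. For satellites, $|H|\leq|c-x|\leq2|c-x|^2/R_1$.
Average with the weights $p_y$, and use equation \ref{Eq:Scales}, to obtain
\[
x\cdot(m-x)=H_0\big(1+O(\epsilon^3)\big)+O(\epsilon^2h^{3/2})=H_0(1+o(1)).
\]
Then $g\geq N|x-m|^2\geq\frac14\epsilon^2h^2$, which is a contradiction.

On the interval in equation \ref{Eq:PeakCost} one has $f\leq2\epsilon^4h^2$. Use
equation \ref{Eq:Flat} on the rest of the cell that starts at $\phi_0$. Since
$h^{1/2}=o(\epsilon^7)$, this cell has excess at least $\frac12\epsilon^7h^3$.
Cells of this kind and irregular cells will be called \emph{defects}. Every
defect has excess at least $\frac12\epsilon^7h^3$.

\subsection{Clean Cells}

A cell is \emph{clean} if it and its two neighbours are regular, no high vector
is within $R_0$ of it, and no satellite is within $R_1$ of it. Apply the notation
of appendix \ref{App:Edge} to a clean cell $I$ of length $\ell$. Its end vectors
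are $c_\pm=(r+v_\pm)e_\pm$, where $v=\max|v_\pm|\leq2H_*$.

Equation \ref{Eq:Dual} will be used with $z=z^*+(\xi,\omega)$. Here
$\omega(\theta)=O(\delta)$ is an even function with zero mean, to be chosen
below. Expand the squares, and use equation \ref{Eq:Slack} and the identity
$z^*-\lambda(z^*-x)=m^*$, to obtain
\[
|z-c_\pm|^2-\lambda|x-z|^2\geq
g^*+B_\pm+2\xi(m^*-c_\pm)^\parallel-\frac{\xi^2+\omega^2}N,
\]
where
\[
B_\pm=v_\pm^2+2v_\pm(r-z^*\cdot e_\pm-\omega\cos\alpha)=O\big(v(v+\delta)\big).
\]
Choose $\xi=(B_+-B_-)/\big(2(c_+-c_-)^\parallel\big)$. The two right hand sides
are then equal, so each equals their average with weights $p^*_\pm$. Since
$\xi=O(v(v+\delta)/h)$, equation \ref{Eq:Scales} gives
\[
\xi=O(\epsilon h),\qquad\xi^2/N=O\big(v^2(\epsilon^2+\delta)\big),\qquad
\xi\sum_\pm p^*_\pm(m^*-c_\pm)^\parallel=O\big(v^2(v+\delta)\big).
\]
The last two quantities are $o(v^2)$. The functions $p^*_\pm-\frac12$ are odd, so
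$\int p^*_\pm=\alpha$ and $\int p^*_\pm\omega=0$. With equation
\ref{Eq:Stationary} this gives $\int\sum p^*_\pm B_\pm=\alpha(v_+^2+v_-^2)$.
Therefore
\begin{equation}\label{Eq:Clean}
\int_Ig\,d\theta\geq j(\ell)+\frac h4v^2-\frac1N\int_I\omega^2d\theta,
\end{equation}
provided that, for each $\theta$, one of $c_\pm$ is a nearest reference vector to
$z$. This condition will now be checked.

Let $z$ have angle $\psi$ and length $1-\zeta$. Equation \ref{Eq:zstar} gives
\[
|\psi|\leq(1+o(1))\alpha,\qquad
\zeta=\tfrac18N\ell^2Z-\omega+O(h^2)=O(\delta).
\]
For a vector $c$ with angle $\phi$ and height $H$,
\begin{equation}\label{Eq:Polar}
|z-c|^2-\zeta^2=H^2+2H\zeta+4(1+H)(1-\zeta)\sin^2\frac{\phi-\psi}2 .
\end{equation}
If $|H|\leq H_*$, the first two terms are $O(\epsilon h^2)$. The right hand side
is then at most $(\frac14+o(1))h^2$ for the nearer of $c_\pm$. It is at least
$(1-o(1))h^2$ for every other such vector, because the neighbouring cells are
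regular. For a high ring vector it is at least $\kappa R_0^2-O(h^{3/2})>h^2$.
Only the satellites remain.

There is a constant $A_T$ such that a satellite further than $A_T\sqrt h$ from
$I$ is further from $z$ than $c_\pm$ are. If all satellites are of this kind,
take $\omega=0$. Otherwise choose $\theta_0\in I$ to minimise $\Lambda(a/t,b/t)$,
let $Y$ attain $\Lambda$ there, and take
\[
\omega=\tfrac18N\ell^2Z-(1-2\epsilon)\delta Y,\qquad\text{so that}\qquad
\zeta=(1-2\epsilon)\delta Y+O(h^2).
\]
For a satellite within $A_T\sqrt h$ of $I$, put $Q=|\phi-\theta_0|^2+H^2$, which
is at least $\kappa R_1^2$. The constraints $-b/t\leq Y\leq a/t$ imply that
$2H\delta Y\geq-Q$. The right hand side of equation \ref{Eq:Polar} is thus at
least
\[
Q\big(1-O(\sqrt h/\epsilon)\big)-(1-2\epsilon)Q-O(h^2)\geq\epsilon Q>h^2 .
\]
Equation \ref{Eq:Clean} therefore holds for both choices of $\omega$. For the
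second choice $\omega=\delta(Z-Y+O(\epsilon))$, so
\begin{equation}\label{Eq:Loss}
\frac1N\int_I\omega^2d\theta\leq
\frac{th^3}8\int_{I/\sqrt h}\Lambda(a/t,b/t)\,d\tau+O(\epsilon h^{7/2}).
\end{equation}
This choice is made in $O(K/\sqrt h)$ cells, so these error terms add up to
$O(\epsilon Kh^3)$.

\subsection{Sum Over Cells}

By appendix \ref{App:Peaks}, a regular cell that is not clean is within $3R_0$ of
a defect or within $2R_1$ of a satellite. There are $O(R_0/h)$ such cells for
each defect, and $O(R_1/h)$ for each satellite. By equation \ref{Eq:Crude} each
has excess at least $-O(h^{7/2})$. The resulting loss is $O(\epsilon^8h^3)$ per
defect and $O(\epsilon h^3)$ per satellite. Hence, if there are $J$ defects,
equations \ref{Eq:Clean} and \ref{Eq:Loss} give
\begin{align*}
\sum_I\ex(I)\geq{}&\tfrac14\epsilon^7h^3J
+\sum_{I\text{ clean}}\Big(j(\ell)-j(h)-j'(h)(\ell-h)+\frac h4v^2\Big)\\
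&-\frac{th^3}8\int_0^L\Lambda(a/t,b/t)\,d\tau-O(\epsilon Kh^3).
\end{align*}
The terms in the first line are nonnegative, because $j$ is strictly convex.
With equation \ref{Eq:Sum} this proves equation \ref{Eq:Lower}. If $K=0$ the
second line vanishes. Then $E(C)=Mj(h)$ forces $J=0$, so every cell is clean and
has $\ell=h$ and $v=0$. This means that $C$ is a rotation of $P$, and lemma
\ref{Lem:Lower} is proved.

\section{Upper Bound}

For any codebook define $\mathcal E(C)$ by
$E(C)=\frac{\pi h^2}3\big(1+\sqrt h\,\mathcal E(C)\big)$.

\begin{lemma}\label{Lem:Upper}
If $M\to\infty$ and $t\to t_0\in(0,\infty]$, then
$\inf_C\mathcal E(C)\leq\Psi(t_0)+o(1)$.
\end{lemma}

Fix a pattern $S$. It may be assumed to have both inner and outer points, since
repeating it many times and adding one of each increases $F_{t_0}$ by
arbitrarily little. Then $a$ and $b$ are bounded and continuous.

For finite $t_0$, let $Y$ be $t_0(Z+\mu)$ clipped to $[-b,a]$, where $\mu(\tau)$
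is the continuous function that makes $\av Y=0$ (see appendix
\ref{App:Single}). For $t_0=\infty$, put $\mu=\frac13-a^2/(a+b)^2$, and let $Y=a$
where $Z+\mu>0$ and $Y=-b$ elsewhere, so that again $\av Y=0$. In both cases put
$X=Z+\mu-Y/t_0$. Then $Y=a$ where $X>0$, and $Y=-b$ where $X<0$, so
\begin{equation}\label{Eq:Split}
\av{2aX_++2b(-X)_++Y^2/t_0}=\av{2YZ-Y^2/t_0}\leq W_{t_0}(a,b).
\end{equation}

Dilate $S$ by a factor $1+o(1)$ so that a whole number of periods fits into
$2\pi/\sqrt h$, and place satellites accordingly. Their number $K$ is
$O(\sqrt M)$. Put the other $M-K$ vectors at equal angular spacings
$\ell=2\pi/(M-K)$, with lengths $1+\frac{h^2}8(\mu+\frac23)$, and join them into a
polygon. At position $u$ along an edge, this polygon has radius
$1+\frac{h^2}8(Z+\mu+o(1))$, and the derivative of its radius with respect to
angle is $O(h)$.

For an input $x$, aim for the mean reconstruction
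$m=\big(1+\frac{h^2}8Y/t_0\big)x$, which equals $x$ when $t_0=\infty$. The polygon
passes a signed radial distance $\frac{h^2}8(X+o(1))$ outside $m$. If $m$ is
inside the polygon, let $c$ be the satellite that attains $a$; otherwise let it
be the one that attains $b$. Let $k$ be its index.

Since $S$ is fixed, the ray from $c$ through $m$ makes an angle with the circle
that is bounded away from zero. It therefore meets the polygon at a point $x'$,
at or beyond $m$, with $|x'-x|=O(h^2)$. Then $m=p_0c+(1-p_0)x'$, where
\[
p_0=\frac{h^{3/2}}{8|d_k|}\big(|X|+o(1)\big),\qquad
p_0|x-c|^2=\frac{h^{5/2}}8\big(2a_k|X|+o(1)\big).
\]
Give $c$ the probability $p_0$, and share the rest between the ends of the edge
through $x'$, with mean $x'$. These two vectors contribute
$\frac{\ell^2}4(1-u^2)+O(h^3)$ to equation \ref{Eq:Objective}. Adding
$N|x-m|^2$ gives
\[
g\leq\frac{\ell^2}4(1-u^2)
+\frac{h^{5/2}}8\big(2aX_++2b(-X)_++Y^2/t_0+o(1)\big).
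\]
The first term integrates to $\pi\ell^2/3=\pi h^2/3+Kh^3/3+O(h^3)$. In the second
term, $a$, $b$ and $\mu$ vary by $o(1)$ along an edge, so equation \ref{Eq:Split}
applies. The result is $\mathcal E(C)\leq F_{t_0}(S)+o(1)$, which proves lemma
\ref{Lem:Upper}.

\section{Minimise the Objective Function}

\subsection{Minimum Error: Theorem \ref{Th:Error}}

Let $t\to t_0$, and consider codebooks $C$ for which $\mathcal E(C)$ is bounded
above. Let $S$ be the pattern of $C$. If $t_0$ is finite then
$1/n=o(\sqrt h)$, so lemma \ref{Lem:Lower} and equations \ref{Eq:Reduced2} and
\ref{Eq:PolygonCost} give
\[
\mathcal E(C)\geq F_t(S)-o(1)(1+K/L).
\]
Since $F_t(S)\geq2K/L$, it follows from appendix \ref{App:Limit} that
\begin{equation}\label{Eq:Limit}
K=O(L),\qquad F_{t_1}(S)\leq\mathcal E(C)+o(1)
\quad\text{for each finite }t_1\leq t_0 .
\end{equation}
This also holds if $t_0=\infty$, because $n$ may be lowered until $t=t_1$, which
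does not increase $E(C)$ and does not change $S$. Take $t_1=t_0$, or let
$t_1\to\infty$, to obtain $\inf\mathcal E\geq\Psi(t_0)-o(1)$. Lemma
\ref{Lem:Upper} completes the proof.

\subsection{Threshold: Theorem \ref{Th:Threshold}}

In case (a), $t\leq(1-\eta')t_c$ for some fixed $\eta'>0$. Lemma \ref{Lem:Lower}
and equation \ref{Eq:Gain} give
\[
E(C)\geq Mj(h)+Kh^3\Big(\frac13-\frac1{6n}-\frac{t^2}{3t_c^2}-o(1)\Big).
\]
If $n\leq M$ then $t\to0$, and if $n>M$ then $1/n\to0$. In both cases the bracket
is positive for large $M$. Since $E(P)\leq Mj(h)$, every codebook with $K>0$ is
worse than $P$. The last part of lemma \ref{Lem:Lower} deals with $K=0$.

In case (b) it is enough to find a constant $A$ for each sequence of optimal
codebooks along which $M\to\infty$ and $t\to t_0\in(t_c,\infty]$. Indeed, a
sequence of counterexamples with $A\to\infty$ would have such a subsequence.
Equation \ref{Eq:Limit} gives $K=O(\sqrt M)$.

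Put $t_1=\min(t_0,20)$. Theorem \ref{Th:Error} gives $\Psi(t_0)<t_1/15$, so
equations \ref{Eq:Reduced2} and \ref{Eq:Limit} imply that
$\int_0^L\Lambda(a/t_1,b/t_1)\,d\tau\geq\kappa L$ for some $\kappa>0$. By equation
\ref{Eq:Subadditive} the integrand vanishes unless some $a_k<t_1$, and it never
exceeds $\frac4{45}$. The set where $a_k<t_1$ is empty if $|d_k|\geq2t_1$, and it
always has length at most $2\sqrt{2t_1|d_k|}$. As $K=O(L)$, there is $d_0>0$ such
that the points with $|d_k|<d_0$ account for at most $\kappa L/2$ of the
integral. The number of points with $d_0\leq|d_k|\leq2t_1$ is therefore at least
a constant times $L=\sqrt{2\pi M}$, as required.

\subsection{Second Ring: Theorem \ref{Th:Ring}}

Divide all lengths in a pattern by $t_0$, keeping the same symbols, and put
$\beta=8/(3t_0^2)$. Since $t_0\leq14$, one has $\beta>0.0136>\Gamma'$. Equation
\ref{Eq:Reduced2} becomes
\[
F_{t_0}=t_0\Big(\frac1{15}-\frac{3\sigma}4\Big)+\frac{3t_0}{4L}\Delta,\qquad
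\Delta=\beta K-\int_0^L\big(\Lambda(a,b)-\sigma\big)\,d\tau .
\]
If there are no inner points then $\Delta\geq\sigma L$, by equation
\ref{Eq:Outer}. Otherwise partition the period into sets $V_k$ on which the
inner point $k$ attains $a$. Regard $V_k$ as a subset of the real line within
$L/2$ of $\tau_k$, and $a_k$ as a parabola on that line. Let $U_k$ be the interval
on which $\Lin(a_k)>\sigma$. If there are $K_{\mathrm{out}}$ outer points,
equations \ref{Eq:Subadditive} and \ref{Eq:Outer} give
\[
\Delta\geq(\beta-\Gamma')K_{\mathrm{out}}+\sum_{k\text{ inner}}\Delta_k,
\]
where
\begin{align*}
\Delta_k&=\beta-\int_{V_k}\big(\Lin(a_k)-\sigma\big)\,d\tau\\
&=\big(\beta-G_\sigma(d_k)\big)+\int_{U_k\triangle V_k}|\Lin(a_k)-\sigma|\,d\tau
\geq0 .
\end{align*}
Thus $\Delta\geq0$, with equality for one inner point at depth $d_*$ with period
$L_*$. This proves the formula for $\Psi(t_0)$.

For the pattern of an optimal codebook, theorem \ref{Th:Error} and equation
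\ref{Eq:Limit} give $\Delta=o(L)$. Hence $K_{\mathrm{out}}=o(L)$, and after $o(L)$
inner points are discarded, the rest have $\Delta_k=o(1)$ uniformly. For these
points $d_k\to d_*$, because the maximiser of $G_\sigma$ is unique. Also
$|U_k\triangle V_k|\to0$, because $|\Lin(a_k)-\sigma|$ is bounded below away from
the ends of $U_k$. So $|V_k|\to L_*$.

The discarded inner points satisfy $\sigma|V_k|\leq\Delta_k+\Gamma$, so their sets
$V_k$ have total length $o(L)$. The number of remaining points is therefore
$(1+o(1))L/L_*$. Any two of them are at least $L_*-o(1)$ apart, because the $V_k$
are disjoint. Since the gaps add up to $L$, all but $o(L)$ of them equal
$L_*+o(1)$. Multiplying lengths by $t_0\sqrt h$ gives the theorem.

\end{document}
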